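\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{An extreme value theorem for typical marginals of isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniformly distributed in an isotropic convex body in $\R^n$. We prove that for each $N\geq 21$, and all directions $\theta$ outside a set of measure $2/n$, the normalized maximum of $N$ independent copies of $\ip{X}{\theta}$ is within $C(\log m)/m$ of the Gumbel law, where $m=\min\{n,\log N\}$. There is no smoothness assumption and no upper bound on $N$. For a general isotropic log-concave vector, the Gumbel approximation holds in most directions when $n,N\to\infty$ with $\log N=o(n^{3/2}/\sqrt{\log n})$, and it can fail when $\log N$ is of order $n^{3/2}$.

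In the same ranges and directions, there are coordinates centered in the tail in which each marginal of fixed dimension $k$ that includes the first coordinate approximates a multiple of
\[
\Lambda_k(x)=\exp\left(-x_1-\pi\sum_{i=2}^k x_i^2\right).
\]
\end{abstract}

\section{Introduction}

We start with an outline, leaving precise statements to Section \ref{main}. Fresen \cite{Fre} showed that many functions $f$ on $\R^n$, viewed from a distant point $y$ through a suitable linear map $T$, satisfy $f(y+Tx)/f(y)\approx\Lambda_n(x)$. In his results the dimension is fixed, and $f$ is smooth and has some structure, such as being a product or having homothetic level sets. The error is governed by ratios like $g''/(g')^2$, where $g=-\log f$, which he observes are often small. We prove that in high dimensions log-concavity is enough to produce this behavior, provided that one looks at marginals in typical directions. For uniform distributions on convex bodies there is no limit on how far into the tail one may go. For general log-concave distributions there is a limit, and we locate it.

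Throughout, $n\geq3$ and $X$ is a random vector in $\R^n$ with a log-concave density $f$. We assume that $X$ is isotropic, i.e. that it has mean zero and identity covariance, and we call a convex body isotropic if its uniform distribution is. The uniform probability measure on $S^{n-1}$ is denoted $\sigma$. The letters $C,c$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$. For $\theta\in S^{n-1}$ let $H(\theta,t)=\{x:\ip{x}{\theta}=t\}$ and
\[
f_\theta(t)=\int_{H(\theta,t)}f,\qquad g_\theta=-\log f_\theta,\qquad
\psi_\theta(t)=-\log\PP\{\ip{X}{\theta}\geq t\}.
\]
We call $\psi_\theta(t)$ the level of $t$. We only consider thresholds of finite positive level, and write $t_\theta(\ell)$ for the threshold of level $\ell$. The hazard rate and the von Mises ratio are
\begin{equation}\label{defgamma}
\beta_\theta=\psi_\theta',\qquad\qquad
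\gamma_\theta=\frac{\psi_\theta''}{(\psi_\theta')^2}=1-\frac{g_\theta'}{\beta_\theta},
\end{equation}
with derivatives taken from the right. An exponential tail has $\gamma_\theta=0$. Our main theorem implies that for each $\ell\geq3$ and all $\theta$ outside a set of measure $e^{-n}$,
\begin{equation}\label{intro}
0\leq\gamma_\theta(t)\leq C\left(\frac1{\beta_\theta(t)^2}+\frac1n+\frac{t^2}{n^2}\right)\qquad\text{at }t=t_\theta(\ell).
\end{equation}
Each term is needed: the first for the Gaussian distribution, the second for every convex body, and the third by Theorem \ref{sharp}.

\begin{example}
Let $X$ be uniform in $[-\sqrt3,\sqrt3]^n$. The density $f$ takes only two values, so it contains no copy of $\Lambda_n$. In the direction $e_1$ the marginal is uniform and $\gamma_{e_1}=1$. If no coordinate of $\theta$ vanishes, then all sufficiently small caps in the direction $\theta$ are simplices, and for these $\gamma_\theta=1/n$. So one has to pass to marginals, discard some directions, and take $n$ large.
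\end{example}

\subsection{Interpretation: extreme values in a convex body}

The condition that $\gamma_\theta$ tends to zero is von Mises' sufficient condition for attraction to the Gumbel law, see \cite{Res}. Let $(X_i)_1^N$ be independent and uniform in an isotropic convex body, with $N\geq21$. Put $t=t_\theta(\log N)$ and $m=\min\{n,\log N\}$. We show that for all $\theta$ outside a set of measure $2/n$,
\begin{equation}\label{introgumbel}
\sup_{x\in\R}\left|\PP\left\{\max_{i\leq N}\ip{X_i}{\theta}\leq t+\frac{x}{\beta_\theta(t)}\right\}-\exp(-e^{-x})\right|\leq C\frac{\log m}{m}.
\end{equation}
The maximum here is the support function of the convex hull of the sample. A single exceptional set serves for all $N\leq\exp(e^n)$. For larger $N$ the set may depend on $N$.

This is a counterpart, for maxima, of Klartag's central limit theorem for convex sets \cite{Kl07}. The Kolmogorov distance in that theorem is now known to be $O(1/n)$ \cite{Kl26}, but to treat maxima one needs relative errors in the tails. The estimates of Sodin \cite{Sod} and of Eldan and Klartag \cite{ElKl} give these for $t\leq n^c$, and hence give a Gumbel law when $\log N$ is at most a small power of $n$. As noted in \cite{ElKl}, approximation by the standard Gaussian density fails beyond $t\asymp n^{1/4}$ even for the ball, so this route ends at $\log N\asymp\sqrt n$. Further out, the tail probabilities depend on the body. For $\ell_p^n$ balls their logarithmic and sharp asymptotics were found in \cite{GKR} and \cite{LiRa}. By (\ref{introgumbel}), the local shape of the tail remains universal after its size has ceased to be.

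\subsection{Interpretation: conditioning on a remote half-space}

The restriction of $\Lambda_k$ to $[0,\infty)\times\R^{k-1}$ is the density of a vector with independent coordinates, one exponential and the others normal. Balkema and Embrechts \cite{BaEm} call this the Gauss-exponential law. Both they and Fresen obtain it, in fixed dimension and under regularity assumptions, as a limit of $X$ conditioned on $\{\ip{X}{\theta}\geq t\}$.

Theorems \ref{gauss} and \ref{rates} give a high dimensional version. Fix $k$ and let $n,\ell\to\infty$. Suppose that $X$ is uniform in a convex body, or that $\ell=o(n^{3/2}/\sqrt{\log n})$. Then for most $\theta$, the vector $X$ conditioned on $\{\ip{X}{\theta}\geq t_\theta(\ell)\}$ can be written as $y+TW$, where the joint law of $W_1$ and any $k-1$ other coordinates of $W$ tends to the Gauss-exponential law. The convergence holds in total variation, because log-concave functions converging locally uniformly to $\Lambda_k$ are eventually dominated on the half-space by one integrable function. The normal coordinates are supplied by \cite{ElKl}. What is new is the exponential coordinate and its approximate independence from the others.

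\subsection{Interpretation: Laplace's method and Brunn's principle}

When $g_\theta'(t)>0$, the definition of $\gamma_\theta$ can be rewritten as
\[
\int_t^\infty e^{-g_\theta(u)}du=\left(1-\gamma_\theta(t)\right)\frac{e^{-g_\theta(t)}}{g_\theta'(t)},
\]
so (\ref{intro}) bounds the relative error in Laplace's endpoint formula.

There is also a geometric reading. For a convex body, the Brunn-Minkowski inequality shows that the $n^{th}$ root of the volume of a cap is a concave function of its height. This is the inequality $\gamma_\theta\geq1/n$, and equality holds at the apex of a cone. Theorem \ref{rates} reverses it up to a logarithm. For every isotropic convex body, every $\ell\geq n$, and all $\theta$ outside a set of measure $2/n$,
\begin{equation}\label{reverse}
\frac1n\leq\gamma_\theta(t_\theta(\ell))\leq C\frac{\log n}{n}.
\end{equation}

\subsection{Further discussion}

The usual way to study a typical marginal is concentration of measure on the sphere. The difficulty here is that the part of $f$ which matters moves with $\theta$, and at high levels it can change completely when $\theta$ changes very little. We get around this by taking two independent points and fixing their midpoint $x$. Half their difference then has density proportional to $f(x+u)f(x-u)$, a functional form of the Macbeath region at $x$. This density is even and does not depend on $\theta$. We bound the curvature of $g_\theta$ by an average of the curvatures of the marginals of these even densities at the origin, and control the latter by an affine invariant inequality (Lemma \ref{central}). The remaining integral over $x$ is estimated using exponential tilts of $f$.

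Several ingredients come from elsewhere. The Fourier approach to section functions at the origin is that of Gardner, Koldobsky and Schlumprecht \cite{GKS}. The use of tilts follows Klartag \cite{Kl06}, and Lemma \ref{polar} is essentially due to Klartag and E. Milman \cite{KlMi}. Comparisons between tails and the Cram\'er transform, of the kind in Lemma \ref{tilt}, appear in \cite{BrCh,GiPa}. We use the slicing theorem of Klartag and Lehec \cite{KlLe}. Bizeul's mean width estimate \cite{Biz} is used only in Theorem \ref{rates}. The earlier estimate of E. Milman \cite{Mil} would give that theorem with the logarithms raised to the fourth power.

\section{\label{main}Main results}

Since $g_\theta$ need not be twice differentiable, we measure its curvature by second differences. Writing $\beta=\beta_\theta(t)$, set
\[
\delta_\theta(t)=\sup_{x\geq1}\frac1{x^2}\left(1-\frac{f_\theta(t+x/\beta)f_\theta(t-x/\beta)}{f_\theta(t)^2}\right),
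\qquad
\varepsilon_\theta(t)=\frac1{\beta^2}+\frac1n+\frac{t^2}{n^2}.
\]
By log-concavity $0\leq\delta_\theta(t)\leq1$.

\begin{theorem}[exponential behavior]\label{expo}
Let $X$ be an isotropic log-concave random vector in $\R^n$, and let $\ell\geq3$ and $s>0$. There is a set $\Theta\subseteq S^{n-1}$ with
\[
\sigma(\Theta)\geq1-(C/s)^{(n-1)/2}
\]
such that $\delta_\theta(t)\leq s\,\varepsilon_\theta(t)$ whenever $\theta\in\Theta$ and $\ell\leq\psi_\theta(t)\leq\ell+1$.
\end{theorem}

The bound on the exceptional set does not depend on $\ell$. The next proposition lists what a bound on $\delta_\theta$ gives in one dimension. Together with Theorem \ref{expo} it implies (\ref{intro}).

\begin{proposition}\label{oned}
Let $\psi_\theta(t)\geq2$, and write $\delta=\delta_\theta(t)$ and $\beta=\beta_\theta(t)$.
\begin{enumerate}
\item[(i)] $0\leq\gamma_\theta(t)\leq\min\{2,C\delta\}$.
\item[(ii)] If $\delta\leq c$, then $a=g_\theta'(t)\in[\beta/2,\beta]$, and for all $x\in\R$,
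\[
\left(1-C\delta(1+x^2)\right)e^{-x}\leq\frac{f_\theta(t+x/a)}{f_\theta(t)}\leq e^{-x}.
\]
\item[(iii)] If $\psi_\theta(t)=\log N$ and $(X_i)_1^N$ are independent copies of $X$, then the left side of (\ref{introgumbel}) is at most $C\delta+1/N$.
\end{enumerate}
\end{proposition}

Below we write points of $\R^k$ as $x=(x_1,x')$ with $x'\in\R^{k-1}$.

\begin{theorem}[copies of $\Lambda_k$]\label{gauss}
There is a universal $c_1>0$ with the following property. Let $X$ be isotropic and log-concave, $n\geq C$, $\psi_\theta(t)\geq2$ and $\delta=\delta_\theta(t)\leq c$. Then there exist $y\in H(\theta,t)$ and $T\in GL(n)$ such that $W=T^{-1}(X-y)$ has first coordinate $g_\theta'(t)(\ip{X}{\theta}-t)$ and the following holds. For all $2\leq k\leq n^{c_1}$ and $1<i_2<\dots<i_k\leq n$, the density $h$ of $(W_1,W_{i_2},\dots,W_{i_k})$ satisfies
\[
\left|\log\frac{h(x)}{h(0)\Lambda_k(x)}\right|\leq Cn^{-c_1}+C\sqrt\delta\,|x_1|\left(k+|x'|^2\right)
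\]
whenever $|x_1|\leq c\delta^{-1/2}$ and $|x'|\leq n^{c_1}$.
\end{theorem}

For most directions the error can be expressed in terms of $n$ and $\ell$ alone. The following result and Proposition \ref{oned} give (\ref{introgumbel}) and (\ref{reverse}).

\begin{theorem}[universal rates]\label{rates}
Let $X$ be isotropic and log-concave, $\ell\geq3$ and $m=\min\{n,\ell\}$. For all $\theta$ outside a set of measure at most $2/n$,
\[
\delta_\theta(t_\theta(\ell))\leq C\frac{\log m}{m}+C\frac{\ell^2\log n}{n^3}.
\]
If $X$ is uniform in a convex body, then the last term can be omitted. In both cases one exceptional set can be used for all $3\leq\ell\leq e^n$.
\end{theorem}

Lastly, we show that the term $t^2/n^2$ and the exponent $3/2$ cannot be improved, and that one exceptional set cannot serve for all levels.

\begin{theorem}[sharpness]\label{sharp}
(a) Let $n\geq C$ and $C\sqrt n\leq R\leq cn$. There is an isotropic log-concave $X$ such that for each $\theta$ in a set of measure at least $1/2$, some $t\asymp R$ satisfies
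\[
\psi_\theta(t)=R\sqrt n+O(n\log n),\qquad \varepsilon_\theta(t)\asymp\frac{t^2}{n^2},\qquad\gamma_\theta(t)\geq c\frac{t^2}{n^2}.
\]
When $R\asymp n$, there is an $N$ with $\log N\asymp n^{3/2}$ such that the left side of (\ref{introgumbel}) is at least $c$ for all of these directions.

(b) For every $n$ there is an isotropic convex body in $\R^n$ such that for almost every $\theta$, $\limsup_{\ell\to\infty}\gamma_\theta(t_\theta(\ell))\geq1/2$.
\end{theorem}

\section{Proofs}

We use the following known facts, for which \cite{BGVV} is a general reference.

\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave densities are log-concave. A log-concave density $q$ on $\R$ with mean $0$ and variance $1$ satisfies $q(x)\leq Ce^{-c|x|}$ and $\int_0^\infty q\geq1/e$. On $[-c,c]$ we have $q\geq c$, and $\log q$ is $C$-Lipschitz there. In particular $\psi_\theta(0)\leq1$.
\item[(F2)] A log-concave density $p$ on $\R^k$ with barycenter $b$ satisfies $\|p\|_\infty\leq e^kp(b)$ \cite{Fra}.
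\item[(F3)] A log-concave density $p$ on $\R^n$ with covariance $\Sigma$ satisfies $\|p\|_\infty\leq C^n(\det\Sigma)^{-1/2}$. This is the slicing theorem \cite{KlLe}.
\item[(F4)] For a bounded convex set $L\subset\R^n$ with nonempty interior,
\[
c^n\leq\vol(L)\,\vol\left(n(L-L)^\circ\right)\leq C^n.
\]
This combines the Santal\'o, Bourgain-Milman and Rogers-Shephard inequalities.
\end{enumerate}

\begin{proof}[Proof of Proposition \protect\ref{oned}]
The statements are unchanged by increasing affine transformations of $Y=\ip{X}{\theta}$, so take $t=0$ and $\beta=1$. Let $a=g_\theta'(0)$ and $r(x)=g_\theta(x)-g_\theta(0)-ax$. The function $r$ is convex and non-negative, with $r(0)=0$, and $1-e^{-r(x)-r(-x)}\leq\delta x^2$ for $|x|\geq1$. Hence
\begin{equation}\label{rbound}
0\leq1-e^{-r(x)}\leq\delta\max\{1,x^2\}\qquad(x\in\R).
\end{equation}
The normalization $\beta=1$ says that
\begin{equation}\label{normal}
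\int_0^\infty e^{-ax-r(x)}dx=1.
\end{equation}
Thus $a\leq1$. If $a<0$ then $\PP\{Y\leq0\}\leq f_\theta(0)/|a|=\PP\{Y\geq0\}/|a|$, and since $\PP\{Y\geq 0\}\leq e^{-2}$ we get $|a|\leq1$. So $\gamma_\theta(t)=1-a\in[0,2]$. What remains of (i) and (iii) is trivial unless $\delta\leq c$, which we now assume. By (\ref{rbound}), if $a<1/2$ then the part of (\ref{normal}) over $[0,10]$ already exceeds $1$. So $a\geq1/2$, and (\ref{rbound}) and (\ref{normal}) give $1\geq1/a-C\delta$. This proves (i), and (ii) follows from (\ref{rbound}).

For (iii), put $u(z)=N\PP\{aY\geq z\}$. Integrating (ii),
\[
u(z)=e^{-z}\left(1+O(\delta(1+z^2))\right).
\]
The distribution function of $a\max_i Y_i$ is $(1-u/N)^N$, which is within $1/N$ of $e^{-u}$. For $|z|\leq c\delta^{-1/2}$ we have $u(z)\geq e^{-z}/2$, so
\[
\left|e^{-u(z)}-\exp(-e^{-z})\right|\leq C\delta(1+z^2)e^{-z}\exp(-e^{-z}/2)\leq C\delta.
\]
At the two ends of this range $\exp(-e^{-z})$ is within $C\delta$ of $0$ and $1$, so by monotonicity the bound $C\delta$ holds for all $z$. Finally, replacing $z=ax$ by $x$ changes $\exp(-e^{-z})$ by at most $C(1-a)\leq C\delta$.
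\end{proof}

The next lemma shows that it is enough to find one good threshold in each unit interval of levels.

\begin{lemma}\label{transfer}
If $2\leq\psi_\theta(t_0)\leq\psi_\theta(t)\leq\psi_\theta(t_0)+2$, then $\delta_\theta(t)\leq18\delta_\theta(t_0)$ and $\varepsilon_\theta(t_0)\leq e^8\varepsilon_\theta(t)$.
\end{lemma}

\begin{proof}
Since $(\log\beta_\theta)'=\gamma_\theta\psi_\theta'$, Proposition \ref{oned}(i) gives $1\leq\beta_\theta(t)/\beta_\theta(t_0)\leq e^4$. As $0<t_0\leq t$, the second claim follows. For the first, normalize at $t_0$ as in the previous proof. Then $0\leq t\leq2$, by convexity of $\psi_\theta$. For $x\geq1$ and $h=x/\beta_\theta(t)\leq x$, (\ref{rbound}) gives
\[
\frac{f_\theta(t+h)f_\theta(t-h)}{f_\theta(t)^2}\geq e^{-r(t+h)}e^{-r(t-h)}\geq1-2\delta_\theta(t_0)(x+2)^2\geq1-18\delta_\theta(t_0)x^2,
\]
as required.
\end{proof}

We turn to even densities. If $U$ has an even log-concave density $p$ on $\R^n$ and $\xi\neq0$, let $p_\xi$ be the density of $\ip{U}{\xi}$ and set
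\[
\kappa_p(\xi)=\sup_{h>0}\frac1{h^2}\left(1-\frac{p_\xi(h)}{p_\xi(0)}\right)\in(0,\infty].
\]

\begin{lemma}\label{central}
For $n\geq132$ and every even log-concave density $p$ on $\R^n$,
\[
\int_{S^{n-1}}\kappa_p(\theta)^{(n-1)/2}p_\theta(0)\,d\sigma(\theta)\leq C^np(0).
\]
\end{lemma}

\begin{proof}
The function $J(\xi)=\kappa_p(\xi)^{(n-1)/2}p_\xi(0)$ is homogeneous of degree $-n$, so the left side equals $\vol\{J\geq1\}/\vol(B_2^n)$. Replacing $U$ by $AU$, with $A\in GL(n)$, therefore divides both sides by $|\det A|$, and we may assume that $p$ is isotropic. Then $p_\theta(0)\asymp1$. Also $p(0)=\|p\|_\infty\geq c^n$, because the ball $2\sqrt nB_2^n$ has mass at least $3/4$ and volume at most $C^n$.

Let $\widehat p$ be the characteristic function of $U$, and let
\[
M(\theta)=1+\int_0^\infty r^4|\widehat p(r\theta)|\,dr.
\]
We claim that $\kappa_p(\theta)\leq CM(\theta)^{1/3}$. If $M=M(\theta)$ is finite, Fourier inversion gives
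\[
p_\theta(0)-p_\theta(h)=\frac1\pi\int_0^\infty(1-\cos rh)\widehat p(r\theta)\,dr=\alpha h^2+O(Mh^4)
\]
for some $\alpha\in\R$. By (F1) the left side lies in $[0,Ch]$ for all $h>0$. Taking $h=h_0=M^{-1/3}$ shows that $|\alpha|\leq CM^{1/3}$. The claim follows by using the expansion for $h\leq h_0$ and the bound $Ch$ for $h\geq h_0$.

Choose an even integer $j$ with $n/6\leq j\leq2n/11$. The convolution of $j/2$ copies of $p$ is log-concave, and its covariance is $j/2$ times the identity. By Plancherel's theorem and (F3),
\[
\int_{\R^n}|\widehat p|^j\leq(2\pi)^n\|p^{*(j/2)}\|_\infty\leq(C/\sqrt n)^n.
\]
Jensen's inequality for the probability measure $\frac12r^{-3/2}dr$ on $[1,\infty)$ gives
\[
\left(\frac12\int_1^\infty r^4|\widehat p(r\theta)|\,dr\right)^j\leq\frac12\int_1^\infty r^{(11j-3)/2}|\widehat p(r\theta)|^jdr\leq\int_0^\infty r^{n-1}|\widehat p(r\theta)|^jdr.
\]
The area of $S^{n-1}$ is at least $(c/\sqrt n)^n$, so integration in polar coordinates yields $\int M^jd\sigma\leq C^n$. Since $\kappa_p^{(n-1)/2}\leq C^nM^j$, the lemma follows.
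\end{proof}

Fixing midpoints carries this inequality from the center of an even density to the tails of an arbitrary one.

\begin{lemma}\label{midpoint}
Let $n\geq132$. Let $w(\theta,t)\geq0$ be measurable and vanish unless $0<\psi_\theta(t)<\infty$. Let $V\geq0$ be a measurable function on $\R^n$ such that
\[
w(\theta,t)f(x)^2\leq V(x)f_\theta(t)^2\qquad\text{whenever }x\in H(\theta,t).
\]
Then
\[
\int_{S^{n-1}}\int_\R\left(\beta_\theta(t)^2\delta_\theta(t)\right)^{(n-1)/2}w(\theta,t)\,dt\,d\sigma(\theta)\leq C^n\int_{\R^n}V.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of $\{f>0\}$. For $x\in\Omega$ set
\[
A(x)=\int_{\R^n}f(x+u)f(x-u)\,du,\qquad p^x(u)=\frac{f(x+u)f(x-u)}{A(x)}.
\]
Each $p^x$ is an even log-concave density, and $A(x)p^x(0)=f(x)^2$. If $0<\psi_\theta(t)<\infty$ then $H(\theta,t)$ meets $\Omega$, so it meets $\partial\Omega$ in a set of $(n-1)$-dimensional measure zero. Writing a point of $H(\theta,t+h)\times H(\theta,t-h)$ as $(x+u,x-u)$, we get
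\[
f_\theta(t+h)f_\theta(t-h)=2^{n-1}\int_{H(\theta,t)\cap\Omega}A(x)p^x_\theta(h)\,dx.
\]
The case $h=0$ shows that $d\nu=2^{n-1}f_\theta(t)^{-2}A(x)p_\theta^x(0)\,dx$ is a probability measure on $H(\theta,t)\cap\Omega$. For $h>0$,
\[
1-\frac{f_\theta(t+h)f_\theta(t-h)}{f_\theta(t)^2}=\int\left(1-\frac{p^x_\theta(h)}{p^x_\theta(0)}\right)d\nu(x)\leq h^2\int\kappa_{p^x}(\theta)\,d\nu(x).
\]
By the definition of $\delta_\theta$ and Jensen's inequality,
\[
\left(\beta_\theta(t)^2\delta_\theta(t)\right)^{(n-1)/2}\leq\int\kappa_{p^x}(\theta)^{(n-1)/2}d\nu(x).
\]
Multiply by $w$, use the hypothesis on $V$, and integrate over $t$ and $\theta$. By Fubini's theorem the result is at most
\[
2^{n-1}\int_\Omega\frac{V(x)}{p^x(0)}\int_{S^{n-1}}\kappa_{p^x}(\theta)^{(n-1)/2}p_\theta^x(0)\,d\sigma(\theta)\,dx,
\]
and Lemma \ref{central} applies to the inner integral.
\end{proof}

The function $V$ will be a mixture of exponential tilts of $f$. Set
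\[
\Phi(\xi)=\log\int e^{\ip{\xi}{x}}f(x)\,dx,\qquad D=\{\xi:\Phi(\xi)<\infty\}.
\]
For $\xi\in D$ let $f^\xi(x)=e^{\ip{\xi}{x}-\Phi(\xi)}f(x)$, let $b_\xi=\nabla\Phi(\xi)$ be its barycenter, and let $I(\xi)=\ip{\xi}{b_\xi}-\Phi(\xi)$. Each $f^\xi$ is a log-concave density and so decays exponentially. It follows that $D$ is open. Consequently $\lambda\mapsto\ip{b_{\lambda\theta}}{\theta}$ is an increasing bijection from $\{\lambda:\lambda\theta\in D\}$ onto the interior of the support of $f_\theta$, see \cite[Chapter 9]{BN}. If $\psi_\theta(t)\geq2$ then $t>0$, so there is a unique $\xi=\lambda\theta\in D$ with $\ip{b_\xi}{\theta}=t$, and $\lambda>0$. We call $\xi$ the tilt associated to $(\theta,t)$, and write $\tau$ for the standard deviation of $\ip{\cdot}{\theta}$ under $f^\xi$.

\begin{lemma}\label{tilt}
Let $\psi_\theta(t)\geq2$ and $\beta=\beta_\theta(t)$. With the above notation,
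\begin{equation}\label{tilt1}
f_\theta(t)\asymp\frac{e^{-I(\xi)}}{\tau},\qquad\beta\asymp\lambda+\frac1\tau,\qquad|g_\theta'(t)-\lambda|\leq\frac C\tau,
\end{equation}
and
\begin{equation}\label{tilt2}
\frac{c}{(\beta\tau)^2}\leq\delta_\theta(t)\leq\frac{C}{\beta\tau}.
\end{equation}
Moreover $r\frac{d}{dr}I(r\theta)\geq c$ whenever $r\geq1$ and $r\theta\in D$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $(\ip{\cdot}{\theta}-t)/\tau$ under $f^\xi$, so that
\[
f_\theta(t+h)=\tau^{-1}e^{-I(\xi)-\lambda h}q(h/\tau),\qquad\frac1\beta=\int_0^\infty e^{-\lambda h}\frac{q(h/\tau)}{q(0)}\,dh.
\]
Now (F1) gives (\ref{tilt1}), and in particular $\beta\tau\geq c$. It also shows that
\[
1-\frac{f_\theta(t+h)f_\theta(t-h)}{f_\theta(t)^2}=1-\frac{q(h/\tau)q(-h/\tau)}{q(0)^2}
\]
is at most $Ch/\tau$ for all $h>0$, and at least $1/2$ for $h\geq C\tau$. This gives (\ref{tilt2}).

The last claim follows from self-concordance, as in \cite{BuEl}. Let $\phi(r)=\Phi(r\theta)$. Then $\phi''$ and $\phi'''$ are the second and third central moments of a log-concave law, so $|\phi'''|\leq C(\phi'')^{3/2}$ by (F1). Thus $(\phi'')^{-1/2}$ is $C$-Lipschitz, and it equals $1$ at $r=0$. Hence $r\frac d{dr}I(r\theta)=r^2\phi''(r)\geq r^2/(1+Cr)^2$.
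\end{proof}

We include a proof of the following version of a result from \cite{KlMi}.

\begin{lemma}\label{polar}
Let $p$ be a log-concave density on $\R^n$ with barycenter $b$, and consider the symmetric convex set
\[
Z(p)=\left\{\zeta:\int e^{\ip{\zeta}{x-b}}p(x)\,dx\leq e^n\text{ and }\int e^{-\ip{\zeta}{x-b}}p(x)\,dx\leq e^n\right\}.
\]
Then $\vol(Z(p))\geq c^n\|p\|_\infty$. If $\zeta\in Z(p)$ and $p(x)\geq e^{-2n}\|p\|_\infty$, then $|\ip{\zeta}{x-b}|\leq6n$.
\end{lemma}

\begin{proof}
Take $b=0$ and put $G=-\log(p/\|p\|_\infty)$, so that $G(0)\leq n$ by (F2). The convex set $L=\{G\leq3n\}$ contains $0$ and has volume at most $e^{3n}/\|p\|_\infty$. Let $\zeta\in n(L-L)^\circ$, so that $|\ip{\zeta}{\cdot}|\leq n$ on $L$. If $3n<G(x)<\infty$ then $2nx/G(x)\in L$ by convexity. Therefore $|\ip{\zeta}{x}|\leq n+G(x)/2$ for all $x$. Since $G(x/2)\leq(G(x)+n)/2$,
\[
\int e^{|\ip{\zeta}{x}|}p(x)\,dx\leq e^n\|p\|_\infty\int e^{-G(x)/2}dx\leq e^{3n/2}\int p(x/2)\,dx\leq e^{3n}.
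\]
By Jensen's inequality $\zeta/3\in Z(p)$, and (F4) gives the volume bound.

For the second claim, $p((x+z)/2)\geq\sqrt{p(x)p(z)}\geq e^{-n}p(z)$ for all $z$. Hence
\[
e^n\geq2^{-n}\int e^{\ip{\zeta}{x+z}/2}p\left(\frac{x+z}2\right)dz\geq(2e)^{-n}e^{\ip{\zeta}{x}/2},
\]
again by Jensen's inequality. So $\ip{\zeta}{x}\leq6n$, and the same holds for $-\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{expo}]
Since $\delta_\theta\leq1\leq n\varepsilon_\theta$, the theorem is trivial for $s\geq n$, and it is vacuous for $s\leq C$. So we may assume that $n\geq132$. Let
\[
\mathcal B=\left\{(\theta,t):\ell-1\leq\psi_\theta(t)\leq\ell,\ \delta_\theta(t)>\varepsilon_\theta(t)\right\}.
\]
We will prove that
\begin{equation}\label{goal}
\iint_{\mathcal B}\left(\frac{\delta_\theta(t)}{\varepsilon_\theta(t)}\right)^{(n-1)/2}\beta_\theta(t)\,dt\,d\sigma(\theta)\leq C^n.
\end{equation}
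To see that this suffices, let $s\geq1$. By Markov's inequality, the inner integral is less than $s^{(n-1)/2}$ for all $\theta$ outside a set of measure $(C/s)^{(n-1)/2}$. The measure $\beta_\theta(t)dt$ gives mass $1$ to $\{\ell-1\leq\psi_\theta\leq\ell\}$. So for each such $\theta$ this interval contains a point $t_0$ with $\delta_\theta(t_0)\leq s\varepsilon_\theta(t_0)$. Lemma \ref{transfer} then gives the theorem, after $s$ is changed by a constant factor.

\emph{Step 1: a norm.} Let $L=\{x:|x|\leq2\sqrt n,\ f(x)\geq e^{-C_0n}\}$. The ball $2\sqrt nB_2^n$ has probability at least $3/4$ and volume at most $C^n$, so $\PP\{X\in L\}\geq1/2$ for a suitable universal $C_0$. By (F3), $\vol(L)\geq c^n$ and $f\geq e^{-Cn}\|f\|_\infty$ on $L$. Define
\[
\|\eta\|=\frac1n\sup_{x,z\in L}\ip{\eta}{x-z}.
\]
Then $\|\eta\|\leq4|\eta|/\sqrt n$, and by (F4) the unit ball of this norm has volume at most $C^n$.

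\emph{Step 2: nearby tilts.} Fix $(\theta,t)\in\mathcal B$, drop these arguments from $\beta$, $\delta$ and $\varepsilon$, and let $\xi=\lambda\theta$ be the associated tilt. As $1/n\leq\varepsilon<\delta\leq1$, Lemma \ref{tilt} gives
\begin{equation}\label{onB}
\lambda\leq C\beta,\qquad c\leq\beta\tau\leq Cn,\qquad|I(\xi)-\ell|\leq C\log n.
\end{equation}
For the last bound we used $e^{-\psi_\theta(t)}=f_\theta(t)/\beta\asymp e^{-I(\xi)}/(\beta\tau)$. Let $Z=Z(f^\xi)$. We claim that every $\eta=\xi+\zeta$ with $\zeta\in\frac12Z$ satisfies
\begin{equation}\label{claims}
1+\|\eta\|\leq C\beta\sqrt\varepsilon,\qquad\qquad|I(\eta)-\ell|\leq C_2n^2,
\end{equation}
where $C_2$ is universal. Note that $\eta\in D$ by the definition of $Z$.

For $x\in L$,
\[
\frac{f^\xi(x)}{f^\xi(b_\xi)}=\frac{f(x)}{f(b_\xi)}e^{\lambda(\ip{x}{\theta}-t)}\geq e^{-n\rho},\qquad\text{where }\rho=C+\frac{2\lambda}{\sqrt n}+\frac{\lambda t}{n}\geq1.
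\]
By log-concavity and (F2), the value of $f^\xi$ at $b_\xi+(x-b_\xi)/\rho$ is at least $e^{-2n}\|f^\xi\|_\infty$. Lemma \ref{polar} gives $|\ip{\zeta}{x-b_\xi}|\leq6n\rho$, and so $\|\zeta\|\leq12\rho$. Also $\|\xi\|\leq4\lambda/\sqrt n\leq2\rho$. Since
\[
\rho\leq C\left(1+\frac\beta{\sqrt n}+\frac{\beta t}n\right)\leq C\beta\sqrt\varepsilon,
\]
the first part of (\ref{claims}) follows.

For the second part, let $\Psi(\zeta)=\log\int e^{\ip{\zeta}{x-b_\xi}}f^\xi(x)dx$. This function is convex and non-negative, so the relative entropy of $f^\eta$ with respect to $f^\xi$ satisfies
\[
0\leq\mathcal E=\ip{\zeta}{\nabla\Psi(\zeta)}-\Psi(\zeta)\leq\Psi(2\zeta)-2\Psi(\zeta)\leq n.
\]
Directly from the definitions,
\[
I(\eta)-I(\xi)=\mathcal E+\lambda\ip{b_\eta-b_\xi}{\theta}.
\]
Apply the entropy inequality $\int\varphi f^\eta\leq\mathcal E+\log\int e^\varphi f^\xi$ to $\varphi(x)=c|\ip{x}{\theta}-t|/\tau$. By (F1) this gives $|\ip{b_\eta-b_\xi}{\theta}|\leq Cn\tau$. With (\ref{onB}), the second part of (\ref{claims}) follows.

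\emph{Step 3: a majorant.} Let $S=\{\eta\in D:|I(\eta)-\ell|\leq C_2n^2\}$, and set
\[
w=\beta(\beta\sqrt\varepsilon)^{1-n}\mathbf 1_{\mathcal B},\qquad\qquad V_0(x)=\int_S\frac{f^\eta(x)}{(1+\|\eta\|)^n}\,d\eta.
\]
Keep the notation of Step 2. For $\zeta\in\frac12Z$ we have $f^{\xi+\zeta}(x)\geq e^{-n}e^{\ip{\zeta}{x-b_\xi}}f^\xi(x)$. By the symmetry of $Z$ and Lemma \ref{polar},
\[
\int_{\xi+\frac12Z}f^\eta(x)\,d\eta\geq(2e)^{-n}\vol(Z)f^\xi(x)\geq c^nf^\xi(x)^2.
\]
In view of (\ref{claims}), this implies $(\beta\sqrt\varepsilon)^{-n}f^\xi(x)^2\leq C^nV_0(x)$. If $x\in H(\theta,t)$, then $f(x)=e^{-I(\xi)}f^\xi(x)$, so $f(x)/f_\theta(t)\leq C\tau f^\xi(x)$ by (\ref{tilt1}). Therefore
\[
\frac{w(\theta,t)f(x)^2}{f_\theta(t)^2}\leq C(\beta\tau)^2\sqrt\varepsilon\,(\beta\sqrt\varepsilon)^{-n}f^\xi(x)^2\leq C^nV_0(x),
\]
where we used $\beta\tau\leq Cn$ and $\varepsilon\leq1$. By Lemma \ref{midpoint}, the left side of (\ref{goal}) is at most
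\[
C^n\int_{\R^n}V_0=C^n\int_S\frac{d\eta}{(1+\|\eta\|)^n}.
\]

\emph{Step 4: the last integral.} In polar coordinates for the norm $\|\cdot\|$,
\[
\int_S\frac{d\eta}{(1+\|\eta\|)^n}\leq\vol\{\|\eta\|\leq1\}\left(1+n\sup_{\|u\|=1}\int_{\{r\geq1:\,ru\in S\}}\frac{dr}r\right).
\]
If $\|u\|=1$ and $r\geq1$ then $|ru|\geq\sqrt n/4\geq1$. By the last part of Lemma \ref{tilt}, $I(ru)$ increases at rate at least $c$ as a function of $\log r$. The integral over $r$ is therefore at most $Cn^2$. By Step 1 the whole expression is at most $C^n$, which proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{gauss}]
We use \cite[Theorem 1]{ElKl}. For an isotropic log-concave vector in $\R^d$ and $j\leq d^c$, with probability at least $1-C\exp(-d^c)$ over a uniformly random $j$-dimensional subspace, the ratio of the marginal density to the standard Gaussian density is $1+O(d^{-c})$ on the ball of radius $d^c$.

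The density $f/f_\theta(t)$ on $H(\theta,t)$ is log-concave. Write its law as that of $y+QU$, where $Q:\R^{n-1}\to\theta^\perp$ is linear and $\sqrt{2\pi}\,U$ is isotropic. There are at most $\exp(n^{c_1}\log n)$ coordinate subspaces of dimension at most $n^{c_1}$. If $c_1$ is small, then by composing $Q$ with a random rotation we may assume that the marginal of $U$ on each of them has density
\begin{equation}\label{EK}
\left(1+O(n^{-c_1})\right)e^{-\pi|x'|^2}\qquad\text{for }|x'|\leq3n^{c_1}.
\end{equation}

Let $\xi=\lambda\theta$ be the associated tilt, and let $b^+$ and $b^-$ be the barycenters of the restrictions of $f^\xi$ to the two sides of $H(\theta,t)$. The point $b_\xi$ lies between them, so $b^\pm=b_\xi\pm d^\pm v$ for a vector $v$ with $\ip{v}{\theta}=1$. By (F1), $d^\pm\geq c\tau$. Put $a=g_\theta'(t)\in[\beta/2,\beta]$ and
\[
Tx=\frac{x_1}{a}v+Q(x_2,\dots,x_n).
\]
The first coordinate of $W$ is then as stated. By (\ref{tilt2}), $r=a\min\{d^+,d^-\}$ satisfies $r\geq c\delta^{-1/2}$.

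Fix the indices $i_2,\dots,i_k$. Under $f^\xi$ the same $k$ coordinates have a log-concave density $F$ proportional to $e^{\lambda x_1/a}h(x)$. Let $G=-\log(F/\|F\|_\infty)\geq0$. The barycenter of $F$ has the form $(0,b')$. The barycenters of its restrictions to $\{\pm x_1\geq0\}$ are $(\pm ad^\pm,b')$, and the barycenter of $F(0,\cdot)$ is $0$. Applying (F2) first to $F$ and then to these three restrictions, and using convexity,
\[
G(0,b')\leq k,\qquad G(\pm r,b')\leq2k,\qquad G(0,0)\leq2k.
\]
The function $F(0,\cdot)$ is proportional to a coordinate marginal of $U$, so (\ref{EK}) gives
\begin{equation}\label{slice}
G(0,x')=G(0,0)+\pi|x'|^2+O(n^{-c_1})\qquad\text{for }|x'|\leq3n^{c_1}.
\end{equation}
Since $G(0,\cdot)\leq2k$ on the segment from $0$ to $b'$, it follows that $|b'|\leq\sqrt k$.

Now let $|x'|\leq n^{c_1}$. The point $(\pm r/2,x')$ is the midpoint of $(\pm r,b')$ and $(0,2x'-b')$. So the convex function $G(\cdot,x')$ lies between $0$ and $C(k+|x'|^2)$ on $[-r/2,r/2]$. Hence, for $|x_1|\leq r/4$,
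\[
|G(x_1,x')-G(0,x')|\leq C\sqrt\delta\,|x_1|\left(k+|x'|^2\right).
\]
Finally, $\log(h(x)/h(0))=-\lambda x_1/a-G(x)+G(0)$, and by Lemma \ref{tilt}, $|\lambda/a-1|\leq C/(\beta\tau)\leq C\sqrt\delta$. Combining these estimates with (\ref{slice}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{rates}]
Let $h_j(\theta)=(\mathbb E|\ip{X}{\theta}|^j)^{1/j}$. Bizeul \cite[Theorem 1.1]{Biz} proved that the support function of an isotropic convex body in $\R^j$ has spherical average at most $C\sqrt{j\log j}$. By a standard argument (compare \cite[Section 3]{GPT}) this gives
\begin{equation}\label{width}
\int_{S^{n-1}}h_j\,d\sigma\leq C\sqrt{j\log j}\qquad(j=3,\dots,n).
\end{equation}
Indeed, by averaging over $j$-dimensional marginals one may assume that $n=j$. Ball's construction then provides a centered convex body on which the $L_2$ and $L_j$ norms of all linear functionals are comparable to those under $f$, see \cite[Sections 2.5 and 5.1]{BGVV}. This body is isotropic up to a linear map with singular values of order one, so Bizeul's estimate implies (\ref{width}).

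The norm $h_j$ is $Cj$-Lipschitz by (F1), and $(\log j)/j\geq(\log n)/n$. By L\'evy's concentration inequality, $\sigma\{h_j>C\sqrt{j\log j}\}\leq n^{-2}$ for a large enough $C$. Discarding a set of measure $1/n$, we may assume that $h_j(\theta)\leq C\sqrt{j\log j}$ for all $j=3,\dots,n$. Markov's inequality gives $t_\theta(j)\leq eh_j(\theta)$. Since $\psi_\theta$ is convex and $\psi_\theta(0)\leq1$, we obtain for all $\ell\geq3$
\[
t_\theta(m)\leq C\sqrt{m\log m},\qquad\beta_\theta(t_\theta(\ell))\geq\beta_\theta(t_\theta(m))\geq\frac{m-1}{t_\theta(m)}\geq c\sqrt{\frac m{\log m}}.
\]
For $\ell>n$, convexity also gives
\[
t_\theta(\ell)\leq t_\theta(n)+\frac{\ell-n}{\beta_\theta(t_\theta(n))}\leq C\ell\sqrt{\frac{\log n}n}.
\]
If $X$ is uniform in a convex body, then $\exp(-\psi_\theta/n)$ is concave where it is positive. Its tangent line at $t_\theta(n)$ shows that for every $\ell$,
\[
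t_\theta(\ell)\leq t_\theta(n)+\frac n{\beta_\theta(t_\theta(n))}\leq C\sqrt{n\log n}.
\]
In each case $\varepsilon_\theta(t_\theta(\ell))$ is bounded by the expression in the theorem. Now apply Theorem \ref{expo}, taking for $s$ a universal constant such that $e^n(C/s)^{(n-1)/2}\leq1/n$. A union bound over the integers in $[3,e^n]$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{sharp}]
(a) Put $L=R\sqrt n\geq n$. Let $V=(V_1,V')$ have density proportional to $e^{-|x_1|}$ on the convex set
\[
\left\{x:|x_1|\leq L,\ \max_{i\geq2}|x_i|\leq\frac{L+1-|x_1|}{L}\right\}.
\]
The density of $V_1$ is proportional to $e^{-|x|}(1+(1-|x|)/L)^{n-1}$ on $[-L,L]$. The second factor is at most $e$, and it is at least $1$ on $[-1,1]$. So the coordinates of $V$, which are centered and uncorrelated, have variances of order one. Divide each by its standard deviation to obtain $X$.

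At least half of all directions have $|\theta_1|\asymp n^{-1/2}$, and by symmetry we may take $\theta_1>0$. For such $\theta$, the variable $\ip{X}{\theta}$ is a multiple, of order one, of
\[
Y=\frac aLV_1+\ip{V'}{u},\qquad|u|=1,\quad a\asymp R.
\]
We choose the constants in the range of $R$ so that $4\sqrt n\leq a\leq n$. Put $\rho=n/a$, so that $1\leq\rho\leq a/2$.

On $\{V_1\geq0\}$ write $V_1=L-z$ and $V'=(1+z)U/L$, where $U$ is uniform in $[-1,1]^{n-1}$ and independent of $z$. With $S=\ip{U}{u}$ we have $|S|\leq a/4$ and $L(Y-a)=(1+z)S-az$. For $y\geq-a$, the event $\{L(Y-a)\geq y\}$ forces $V_1\geq0$ and $z\leq3$. Write its probability as $P_0e^{-\chi(y)}$, where $P_0\asymp e^{-L}L^{1-n}/n$ is independent of $\theta$ and is chosen so that
\[
e^{-\chi(y)}=n\int_0^3e^z(1+z)^{n-1}\PP\{(1+z)S\geq az+y\}\,dz\qquad(y\geq-a).
\]
The function $\chi$ is convex and increasing. Restricting to $z\leq1/n$ and using the symmetry of $S$, we get $\chi(-\rho)\leq\chi(-1/\rho)\leq1$. In the other direction, $e^z(1+z)^{n-1}\leq e^{nz}$ and $\mathbb Ee^{\lambda(1+z)S}\leq e^{8\lambda^2}$ for $z\leq3$. Markov's inequality then gives
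\[
\chi(y)\geq\lambda y-8\lambda^2\qquad(\lambda\geq2\rho,\ y\geq-a).
\]
In particular $\chi(-2\rho)\geq-36\rho^2$, and $\chi(y)\geq y^2/32$ for $y\geq32\rho$.

By convexity $\chi'(-2\rho)\leq37\rho$. Let $B$ be a large universal constant and define $y_1$ by $\chi(y_1)=B\rho^2$. Then $y_1\leq\sqrt{32B}\rho$, so
\[
\chi'(y_1)\geq\frac{B\rho^2-1}{y_1+\rho}\geq74\rho.
\]
Thus on $[-2\rho,y_1]$ the hazard rate at least doubles, while the level increases by at most $(B+36)\rho^2$. Since $(\log\beta_\theta)'=\gamma_\theta\psi_\theta'$, one of the corresponding thresholds $t$ has $\gamma_\theta(t)\geq c/\rho^2$. This threshold satisfies $t\asymp a\asymp R$ and
\[
\psi_\theta(t)=-\log P_0+O(\rho^2)=L+(n-1)\log L+O(n).
\]
Also $\beta_\theta(t)\geq(\psi_\theta(t)-1)/t\geq c\sqrt n$, so $\varepsilon_\theta(t)\asymp t^2/n^2\asymp\rho^{-2}$.

Now suppose that $R\asymp n$, so that $\rho\asymp1$, and let $N=\lceil1/P_0\rceil$. The maximum of $N$ copies of $L(Y-a)$ has distribution function $\exp(-e^{-\chi})+O(1/N)$. We have shown that $\chi'$ doubles within $\{|\chi|\leq C_3\}$ for a universal $C_3$. If this distribution function were within a sufficiently small constant of a Gumbel distribution function, then $\chi$ would be within $1/100$ of an affine function on $\{|\chi|\leq C_3+1\}$. By convexity this would prevent the doubling.

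(b) For a convex body $K$, a vector $\xi\neq0$ and a small $v>0$, let $t_0<t_1<t_2$ be such that $\{x\in K:\ip{x}{\xi}\geq t_i\}$ has volume $ve^{-i}$. Set
\[
\Gamma(K,\xi,v)=\frac{t_1-t_0}{t_2-t_1}.
\]
This ratio is continuous in $(K,\xi)$. As functions of the level $\ell$, the threshold has derivative $1/\beta$ and $\log\beta$ has derivative $\gamma$. So if $\gamma\leq1/2$ between $t_0$ and $t_2$, then $\Gamma\leq\sqrt e<2$. It therefore suffices to find $K$ such that, for almost every $\xi$, we have $\Gamma(K,\xi,v)\geq2$ for arbitrarily small $v$. This property is affine invariant, so $K$ can be made isotropic afterwards.

Consider first the set $M=\{z\in[0,\infty)^n:\sum z_i\geq1\}$ and the functionals $-\sum u_iz_i$, where $u$ lies in the relative interior of the standard simplex $\Delta$. The caps are bounded, so $\Gamma$ still makes sense. At the center of $\Delta$, the volume of a small cap is asymptotically proportional to its height, and so $\Gamma\to e$ as $v\to0$. Hence there are $v_0>0$ and a compact neighborhood $\mathcal U$ of the center, inside the relative interior of $\Delta$, such that $\Gamma(M,-u,v_0)>2$ for all $u\in\mathcal U$.

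Let $K_0$ be a simplex, with an outer normal vector chosen for each facet. We obtain a simple polytope $K_{j+1}$ from $K_j$ by cutting off every vertex, as follows. At a vertex $p$ whose facets have normals $a_1,\dots,a_n$, use the coordinates $z_i=\ip{a_i}{p-x}/w_j$, impose the constraint $\sum z_i\geq1$, and give the new facet the normal $(a_1+\dots+a_n)/n$. If $w_j>0$ is small enough, then
\[
\Gamma\left(K_{j+1},\sum u_ia_i,v_p\right)>2\qquad(u\in\mathcal U)
\]
for some $v_p<1/(j+1)$. By compactness we may also take $w_j$ so small that all such inequalities from earlier stages remain true for $K_{j+1}$, and that $K_{j+1}$ contains a fixed ball in its interior. For $K=\bigcap K_j$, all of these ratios are at least $2$.

It remains to show that almost every $\xi$ is a positive multiple of some $\sum u_ia_i$ with $u\in\mathcal U$ at infinitely many stages. Identify the rays in the normal cone at a vertex of $K_0$ with the points of the simplex spanned by its normals. Each stage divides every current simplex into $n$ simplices of equal volume, the $i^{th}$ being obtained by replacing the $i^{th}$ vertex with the centroid. A uniformly random point thus determines a sequence of independent uniform digits in $\{1,\dots,n\}$. The digit $1$ moves the first vertex to the centroid. Each subsequent block $2,3,\dots,n$ multiplies the largest distance from this vertex to the others by at most $1-1/n$. So there is a finite word whose occurrence at a given stage forces the barycentric coordinates of the point at that stage to lie in $\mathcal U$. Almost surely this word occurs infinitely often.
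\end{proof}

\end{document}
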